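# Sparse Experts Cannot Replace a Dense Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts layer stores many neurons but evaluates only a few on each input. How far can stored neurons substitute for evaluated ones? With exponentially many experts, a layer can act as a lookup table. With fewer experts, the known lower bound for approximating a dense layer stops at $d/2$ active neurons, where $d$ is the input dimension, and does not apply when many experts are active at once. This leaves open whether every dense layer of width $n$ can be approximated using polynomially many experts and $n^{0.99}$ active neurons.

We prove unconditionally that it cannot. For Gaussian inputs and $d\ge C\log m$, we construct a ReLU layer of width $n$ such that every top-$k$ layer with $m$ experts needs $n/\operatorname{polylog}m$ active neurons to improve noticeably on outputting zero. The bound is optimal up to the polylogarithmic factor. It allows every $k$, unbounded real weights, softmax gates and gated activations. For bias-free routers, a bound of the same form holds for a standard random ReLU layer at relative error $1/\operatorname{polylog}m$. The main tool is a covering lemma for top-$k$ routing whose covering number does not depend on $k$.

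## 1 Introduction

A dense feed-forward layer evaluates all of its neurons on every input. Sparse mixture-of-experts (MoE) layers avoid this cost by dividing their neurons among $m$ experts and evaluating only the $k$ experts with the highest router scores (Shazeer et al., 2017; Fedus et al., 2022). Memory layers take the same design to very large $m$ and very small experts (Lample et al., 2019).

Sparse layers are also trained to imitate dense ones. This is done to accelerate inference (Zhang et al., 2022) and to interpret trained models (Dunefsky et al., 2024; Boix-Adserà, 2025). The replacement is often much larger than the original, in the hope that additional stored neurons will reduce the number that must be active.

That hope is justified when storage is unlimited. With a number of experts exponential in the input dimension $d$, a router can quantize the input and look up the answer (Baykal et al., 2022). In the other direction, Boix-Adserà (2025) shows that approximating the identity map on Gaussian inputs takes $d/2$ active neurons, provided the router has at most $e^{cd}$ possible outcomes. That bound does not grow with the width of the dense layer. It is consistent with every layer of width $d^{10}$ having a polynomial-size replacement with $d$ active neurons. We therefore ask:

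> ***Can a polynomial increase in stored neurons always buy a polynomial decrease in active neurons, if we accept a coarse approximation?***

The answer is **no**. There are dense ReLU layers for which $m$ experts save at most a factor $\operatorname{polylog}m$, even if the replacement only has to reduce the squared error of the zero function by one percent. The result needs no complexity assumption, and it charges nothing for training the replacement or for finding the top $k$ scores.

The obstruction also appears in typical layers. For a ReLU layer with independent Gaussian weights, the same conclusion holds against bias-free routers once the required relative error is inverse polylogarithmic.

**Contributions.** We determine, up to a factor $\operatorname{polylog}m$, the number of active neurons that a top-$k$ layer needs to approximate dense layers of a given width (Theorem 3.3). We extend the bound to random layers (Theorem 4.1), to sparsely firing ReLU networks (Corollary 5.1), and to arbitrary routers with a bounded number of outcomes (Corollary 5.2).

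## 2 Related work

**Expressivity of sparse layers.** Baykal et al. (2022) show that hash-routed networks approximate Lipschitz functions with very few active units, at a total size exponential in the intrinsic dimension. Boix-Adserà and Rigollet (2025) separate fine-grained from coarse-grained MoE layers through the number of expert combinations. Jelassi et al. (2025) give reasoning tasks on which additional experts cannot compensate for a small model dimension. The closest result to ours is the $d/2$ bound of Boix-Adserà (2025). These works leave **Question (A):** *must the number of active neurons grow with the width of the target, beyond the input dimension?*

**Fine-grained routing.** A top-$k$ router has up to $\binom mk$ outcomes. Once $k\log m$ is much larger than $d$, the selected set has enough bits to describe the input accurately, and arguments that count outcomes give nothing. This leaves **Question (B):** *can many small experts obtain the power of a lookup table at polynomial size?* We answer (A) positively and (B) negatively.

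**Lower bounds with preprocessing.** An MoE layer resembles a data structure that stores $m$ cells and reads $k$. Near-linear lower bounds for geometric search after polynomial preprocessing are known under the strong exponential time hypothesis (Rubinstein, 2018). They concern worst-case queries, and a refutation of that hypothesis has been announced (OpenAI, 2026).

Our argument follows the outline of cell sampling (Panigrahy et al., 2010; Larsen, 2012), which finds a few cells that answer too many queries. A random set of $K$ cells answers roughly a $(K/m)^k$ fraction of the queries, so that method is limited to small $k$. We use the geometry of the router to obtain a fraction $m^{-O(1)}$ for every $k$.

**Techniques.** Our covering lemma is a distributional relative of shallow cuttings (Matoušek, 1992), whose worst-case size in dimension $D$ grows like $(m/k)^{\lfloor D/2\rfloor}$. Counting sign patterns to prove approximation lower bounds is classical (Warren, 1968; Maiorov, 1999). We treat exponentials on a grid as monomials, following Bartlett and Williamson (1996). Our eigenvalue bound for ReLU features uses the Hermite argument found in Oymak and Soltanolkotabi (2020).

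## 3 Nontrivial approximation requires almost as many active neurons

We define the model in Section 3.1, compare with the existing bound in Section 3.2, and state the main result in Section 3.3.

### 3.1 Problem formulation

Throughout, $x\sim\mathcal N(0,I_d)$ and $\|\cdot\|$ is the Euclidean norm. A *dense layer of width $n$* is a map
$$f(x)=\sum_{j=1}^n v_j\operatorname{ReLU}(\langle g_j,x\rangle+b_j),\qquad v_j,g_j\in\mathbb R^d,\quad b_j\in\mathbb R .$$
We allow its replacement a richer kind of neuron.

**Definition 3.1 (Sparse layer).** A *neuron* is a map $x\mapsto v\prod_{r=1}^4\sigma_r(\ell_r(x))$, where $v\in\mathbb R^d$, each $\ell_r$ is affine, and each $\sigma_r(z)$ is one of
$$z,\qquad \operatorname{ReLU}(z),\qquad \mathbf 1[z>0],\qquad e^z,\qquad e^z/(1+e^z).$$
An *$(m,k,w)$-layer* has between $k$ and $m$ routed experts $E_i$, each a sum of at most $w$ neurons, and a shared expert $E_0$ with at most $kw$ neurons. Each routed expert has an affine score $s_i(x)$. Let $S(x)$ index the $k$ largest scores, with ties broken by index. The layer computes
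$$F(x)=E_0(x)+\gamma(x)\sum_{i\in S(x)}E_i(x),\tag{1}$$
where $\gamma:\mathbb R^d\to\mathbb R$ is an arbitrary measurable function. All weights are unrestricted real numbers.

**Remark 3.2.** A SwiGLU neuron uses three factors, leaving one for an exponential or sigmoid gate. The function $\gamma$ absorbs any normalization of the gates, including a softmax over all $m$ experts. Single-head memory layers with affine queries and top-$k$ transcoders are cases with $w=1$.

> **Problem 1: Replacing a dense layer.** Given a dense layer $f$ of width $n$, a number of experts $m$ and a tolerance $\eta$, find an $(m,k,w)$-layer $F$ with $kw$ as small as possible such that
> $$\mathbb E\|F(x)-f(x)\|^2\le\eta^2\,\mathbb E\|f(x)\|^2 .$$

Taking $F=f$ gives $kw=n$, and taking $F=0$ gives $\eta=1$. A useful replacement must improve on both.

### 3.2 The existing lower bound stops at the input dimension

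For a fixed selection of experts, the output of a layer with few active neurons lies in a low-dimensional subspace. If there are few selections, most Gaussian vectors are far from all these subspaces. This explains why the identity needs $\Omega(d)$ active neurons. The argument ends as soon as the active neurons can span $\mathbb R^d$, or the selections become too numerous. Table 1 compares this bound with ours.

**Table 1.** Lower bounds under Gaussian inputs. Our results assume $d\ge C\ln m$.

| Result | Target | Router | Router outcomes | Active neurons needed | Relative error |
|---|---|---|---|---|---|
| Boix-Adserà (2025) | identity | arbitrary, hard gates | at most $e^{cd}$ | $d/2$ | a small constant |
| Theorem 3.3 | width $n$ | affine top-$k$ | unrestricted | $n/\operatorname{polylog}m$ | any constant below 1 |
| Theorem 4.1 | random, width $n$ | linear top-$k$ | unrestricted | $n/\operatorname{polylog}m$ | $1/\operatorname{polylog}m$ |
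| Corollary 5.2 | width $n$ | arbitrary | at most $m$ | $n/\operatorname{polylog}m$ | any constant below 1 |

### 3.3 More experts save only a polylogarithmic factor

**Theorem 3.3.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $m\ge2$, $C\ln m\le d\le m$ and $(\ln m)^{20}\le n\le m$. Then there is a dense layer $f$ of width at most $n$ such that every $(m,k,w)$-layer $F$ with*
$$kw\le n/(\ln m)^{20}$$
*satisfies*
$$\Pr\big[\|F(x)-f(x)\|\le(1-\delta)\|f(x)\|\big]\le\delta\qquad\text{and}\qquad\mathbb E\|F(x)-f(x)\|^2\ge(1-\delta)\,\mathbb E\|f(x)\|^2 .$$

*Proof sketch.* We let $f$ depend on $D\approx4\ln m/\ln\ln m$ coordinates and build it from triangle waves with random frequencies and Gaussian output weights. We then decompose the input space into grids of $m^{32+o(1)}$ points. On a typical grid, the values of $f$ at any $t=n/\operatorname{polylog}m$ points behave like independent Gaussian vectors. A count of sign patterns shows that far fewer than $t$ neurons cannot correlate with $f$ at $t$ points of the grid.

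A sparse layer might escape this by using different neurons at different points. We show that an affine router cannot vary its selection enough. There are $m^{25+o(1)}$ *shortlists*, each of at most $k\ln^2m$ experts, such that nearly every input has all of its selected experts in one shortlist.

To construct them, take the convex hull of the inputs at which expert $j$ ranks among the top $2k$. By Carathéodory's theorem, few experts beat $j$ at any point of this hull. The same is then true across any simplex inside it, and few simplices cover all but a thin boundary layer of the hull.

Each shortlist succeeds on fewer than $t$ grid points, so all shortlists together succeed on a vanishing part of the grid. The full proof is in Appendix A. ∎

For $m=\operatorname{poly}(n)$, the worst-case answer to Problem 1 is therefore $kw=n^{1-o(1)}$ at every fixed $\eta<1$. This holds already in dimension $d=\Theta(\log n)$.

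## 4 Approximation remains hard for random layers

The layer in Theorem 3.3 oscillates by design. We next consider an ordinary random layer.

### 4.1 Problem formulation

A *random dense layer* is $f(x)=\sum_{j=1}^nv_j\operatorname{ReLU}(\langle g_j,x\rangle)$, where all $v_j$ and $g_j$ are independent $\mathcal N(0,I_d)$ vectors. A constant fraction of its energy lies in its linear part, which $O(d)$ neurons compute. Coarse approximation is therefore easy, and we ask for small relative error instead. We consider *linear* routers, whose scores have no bias term. The experts may still have biases.

### 4.2 Almost every dense layer resists sparse approximation

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $m\ge2$, $C\ln m\le d\le m$ and $(\ln m)^{70}\le n\le m$. With probability at least $1-\delta$ over a random dense layer $f$ of width $n$, every $(m,k,w)$-layer $F$ with a linear router and $kw\le n/(\ln m)^{70}$ satisfies*
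$$\Pr_x\big[\|F(x)-f(x)\|\le(\ln m)^{-50}\|f(x)\|\big]\le\delta .$$

*Proof sketch.* We restrict the input to a random subspace of dimension $D+1$. A linear router ignores the length of its input, so the shortlists can be built on a hyperplane in that subspace. The ReLU kernel on a grid has smallest eigenvalue at least $1/\operatorname{polylog}m$. This leaves enough independent randomness in the values of $f$ for the same counting argument. ∎

The theorem allows up to $e^{d/C}$ experts. The lookup-table construction below, in the spirit of Baykal et al. (2022), shows that this range is optimal up to a factor $O(\log d)$ in the exponent.

**Proposition 4.2.** *For $\varepsilon\in(0,1)$, a random dense layer has a replacement with a linear router, $k=w=1$ and $m\le(3/\varepsilon)^d$ such that $\mathbb E_{f,x}\|F-f\|^2\le2\varepsilon^2\,\mathbb E_{f,x}\|f\|^2$.*

*Proof.* Let $c_1,\dots,c_m$ be an $\varepsilon$-net of the unit sphere. Use the scores $\langle c_i,x\rangle$ and the experts $f(c_i)\langle c_i,x\rangle$. If $c$ is selected, then $\langle c,x\rangle\ge0$. Homogeneity gives $F(x)=f(x')$ for $x'=\langle c,x\rangle c$, and $\|x-x'\|\le\varepsilon\|x\|$. Finally, $\mathbb E_f\|f(x)-f(x')\|^2\le nd\|x-x'\|^2$, whereas $\mathbb E_f\|f(x)\|^2=nd\|x\|^2/2$. ∎

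## 5 Approximation remains hard for other forms of sparsity

Some replacements have no router and are instead trained so that few neurons fire on average. The lower bound extends to them.

**Corollary 5.1.** *Let $f$ be the layer constructed for Theorem 3.3. Let $F$ be a dense layer of width at most $m$ in which the expected number of positive preactivations is at most $\delta n/(\ln m)^{20}$. Then $\Pr[\|F(x)-f(x)\|\le(1-\delta)\|f(x)\|]\le2\delta$.*

We can also remove all structure from the router if its number of outcomes is bounded. This is the setting of the earlier $d/2$ bound.

**Corollary 5.2.** *For the same $f$, both conclusions of Theorem 3.3 hold for every $F$ of the form (1) with $kw\le n/(\ln m)^{20}$ in which $S$ is an arbitrary measurable map that takes at most $m$ values, each a set of $k$ experts.*

## 6 Conclusion

For a single top-$k$ layer with up to $e^{cd}$ experts, stored neurons cannot in general replace active ones beyond a factor $\operatorname{polylog}m$. Guarantees of larger savings must use properties of the particular dense layer or of its inputs.

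Our bounds are asymptotic, and we have not optimized the large exponents. They do not cover stacks of fine-grained routed layers, where later scores are no longer affine in the input, or layers with many independent routing heads. It also remains open whether Theorem 4.1 holds at constant error when $n$ is polynomial in $d$.

## A Proofs

Section A.1 fixes parameters and states the cited tools. Section A.2 constructs the shortlists, and Section A.3 counts what one shortlist can compute. Sections A.4 to A.6 prove the theorems and corollaries.

### A.1 Parameters and tools

The hypothesis $C\ln m\le d\le m$ lets us assume that $m$ is large, by increasing $C$. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $n$, $d$ and $F$. Put
$$L=\ln m,\qquad D=\lceil4L/\ln L\rceil .$$
Let $T$ be the power of two in $[L^8,2L^8)$, and put $\Gamma=\{0,\dots,T-1\}^D$ and $N=|\Gamma|$. For large $m$,
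$$D+1\le L/3,\qquad T(D+1)\le L^9,\qquad L^D\ge m^4,\qquad L^{8D}\le N\le e^{40L}.\tag{2}$$

We use three published results.

**John's theorem** (John, 1948). For every compact convex set $P\subset\mathbb R^D$ with nonempty interior, there are a point $c$ and a centered ellipsoid $E$ with $c+E\subseteq P\subseteq c+D\cdot E$.

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $M\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(8e\Delta M)^p$ sign vectors in $\{-,0,+\}^M$.

**Restricted isometry** (Rudelson and Vershynin, 2008; in this form, Foucart and Rauhut, 2013, Theorem 12.31). Let $\chi_1,\dots,\chi_N$ be orthonormal functions on a probability space, bounded in absolute value by $\sqrt3$. Draw $n_0$ independent points $\omega_j$, and set $\varphi_a=n_0^{-1/2}(\chi_a(\omega_j))_{j\le n_0}$. There is an absolute constant $C_0$ such that, if $n_0\ge C_0t\ln^4N$, then with probability at least $1-1/N$,
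$$\Big\|\sum_ac_a\varphi_a\Big\|^2\le2\|c\|^2\quad\text{for every }c\in\mathbb R^N\text{ with at most }t\text{ nonzero entries.}\tag{3}$$

### A.2 Covering a router by shortlists

**Lemma A.1.** *Let $\nu$ be a probability measure on $[0,1]^D$ with a log-concave density $p$ satisfying $\sup p\le e^{L^2}\inf p$. Let $S(y)$ be the top-$k$ set of at most $m$ affine scores on $\mathbb R^D$. There is a family $\mathcal U$ of at most $mL^{6D}$ sets of experts, each of size at most $kL^2$, such that*
$$\nu\{y:\ S(y)\subseteq U\text{ for some }U\in\mathcal U\}\ge1-4/L .$$

*Proof.* If there are fewer than $2k$ experts, use the single set of all experts. Otherwise, say that $i$ *beats* $j$ at $y$ if $i$ precedes $j$ in the order of scores with ties broken by index. Let $\operatorname{rank}_y(j)$ be one plus the number of experts that beat $j$ at $y$. The set of points at which $i$ does not beat $j$ is convex. Hence:

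(∗) If $i$ beats $j$ at a convex combination of points, then $i$ beats $j$ at one of those points.

*Hulls with bounded overlap.* Define
$$P_j=\operatorname{conv}\{y\in[0,1]^D:\operatorname{rank}_y(j)\le2k\}.$$
By Carathéodory's theorem and (∗), at most $(D+1)(2k-1)$ experts beat $j$ at any given point of $P_j$. In particular, $\operatorname{rank}_y(j)\le2k(D+1)$ on $P_j$. The ranks at a point are distinct, so
$$\sum_j\nu(P_j)\le2k(D+1).\tag{4}$$

*Removing the boundary.* Let $\varepsilon=L^{-4}$. If $P_j$ has empty interior, it is a null set and we put $P_j'=\emptyset$. Otherwise, let $c_j$ be the center given by John's theorem for its closure, and put $P_j'=(1-\varepsilon)P_j+\varepsilon c_j\subseteq P_j$. Log-concavity gives
$$p\big((1-\varepsilon)y+\varepsilon c_j\big)\ge p(y)^{1-\varepsilon}p(c_j)^\varepsilon\ge e^{-\varepsilon L^2}p(y).$$
Changing variables,
$$\nu(P_j')\ge(1-\varepsilon)^De^{-\varepsilon L^2}\nu(P_j)\ge(1-2L^{-2})\,\nu(P_j).\tag{5}$$

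Call $y$ *interior* if $y\in P_j'$ for some $j$ with $k\le\operatorname{rank}_y(j)\le2k$. Any other point lies in $P_j\setminus P_j'$ for at least $k+1$ indices $j$. By (4) and (5), these other points have measure at most
$$\frac{2L^{-2}\cdot2k(D+1)}{k+1}\le\frac4L .$$

*Covering by simplices.* Fix $j$ with $P_j'\ne\emptyset$. Choose affine coordinates in which $c_j=0$ and the ellipsoid in John's theorem is the unit ball $B$. Then $\frac12B\subseteq P_j\subseteq D\cdot B$, and convexity gives $P_j'+\frac\varepsilon2B\subseteq P_j$.

Let $r=\varepsilon/(2D)$, and let $Z_j$ be a maximal $r$-separated subset of $P_j'$. Comparing volumes,
$$|Z_j|\le(1+2D/r)^D=(1+4D^2L^4)^D\le L^{6D}.$$
For each $z\in Z_j$, take a regular simplex with center $z$ and inradius $r$. These simplices cover $P_j'$. Their circumradius is $Dr=\varepsilon/2$, so their vertices lie in $P_j$.

Let $U_{j,z}$ consist of $j$ and all experts that beat $j$ at some vertex of the simplex around $z$. Then
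$$|U_{j,z}|\le1+(D+1)^2(2k-1)\le kL^2 .$$
Let $\mathcal U$ be the family of all these sets. Suppose that $y$ is interior, with witness $j$, and choose $z\in Z_j$ whose simplex contains $y$. Since $\operatorname{rank}_y(j)\ge k$, every member of $S(y)$ either equals $j$ or beats $j$ at $y$. By (∗), $S(y)\subseteq U_{j,z}$. ∎

### A.3 Counting the outputs of one shortlist

A *grid* is a family $(x_a)_{a\in\Gamma}$ of points in $\mathbb R^d$ that depends affinely on $a$. Fix an integer $t\le m$, and call an $(m,k,w)$-layer *small* if $kw\le t/L^4$.

A set $A\subseteq\Gamma$ of size $t$ is *local* for a layer $F$ on a grid if $\big|\bigcup_{a\in A}S(x_a)\big|\le kL^2$. Its *table* is the matrix $G\in\mathbb R^{A\times d}$ whose row $G_a$ is $F(x_a)$ with each coordinate rounded down to a multiple of $1/m$. Thus $\|G_a-F(x_a)\|\le\sqrt d/m$.

**Lemma A.2.** *Let $L\le d\le m$. There is a set $\mathcal T$, depending only on $m$, $d$ and $t$, with*
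$$\ln|\mathcal T|\le C_1t\,(L+d/L)$$
*for an absolute constant $C_1$, such that the following holds. Whenever $A$ is local for a small layer $F$ on some grid and $\|F(x_a)\|_\infty\le m^3$ for all $a\in A$, the set $A$ and its table $G$ satisfy $(A,G)\in\mathcal T$.*

*Proof.* There are at most $N^t\le e^{40Lt}$ choices of $A$. Fix one. Deleting the routed experts that are never selected on $A$ does not change the outputs on $A$. After padding with zero neurons, there remain $K\le kL^2$ routed experts and $q=Kw+kw\le2t/L^2$ neurons. Fix $k$, $w$, $K$ and the types of the $4q$ factors. There are at most $m^35^{8t/L^2}$ such choices.

We describe the outputs on $A$ by the following real variables.

- The output vectors of the neurons contribute $qd$ variables.
- The values $\gamma(x_a)$ for $a\in A$ contribute $t$ variables.
- Each score, and the argument of each identity, ReLU or step factor, is affine in $a$. We use its $D+1$ coefficients.
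- For an exponential or logistic factor with argument $\beta_0+\sum_l\beta_la_l$, we use the $D+1$ variables $z_l=e^{\beta_l}$. The exponential of the argument is then the monomial $z_0\prod_lz_l^{a_l}$, of degree at most $DT$.

This description does not refer to the grid. The number of variables is
$$p\le q\big(d+5(D+1)\big)+t\le6td/L^2+t .$$

First consider all score differences and all arguments of ReLU and step factors, at all $a\in A$. These are at most $t(K^2+4q)\le5m^3$ linear forms in the variables, so they have $m^{O(p)}$ sign vectors. A sign vector determines every set $S(x_a)$ and the state of every ReLU and step factor.

Fix such a sign vector. Each output coordinate is now a fixed ratio $Q_{a,l}/R_a$ of polynomials, where $R_a>0$ is the product of the denominators of all logistic factors at $a$. The degrees are at most $2+4(q+1)DT\le m^2$. The table is determined by the signs of $Q_{a,l}-cR_a$, where $c$ ranges over the multiples of $1/m$ in $[-m^3,m^3]$. There are at most $3m^6$ such polynomials, and hence $m^{O(p)}$ tables.

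Multiplying the counts gives $\ln|\mathcal T|=O\big(Lt+L(td/L^2+t)\big)$, as claimed. ∎

Both theorems use the two lemmas in the same way. We will define when an input is a *hit* for $F$, meaning roughly that $F$ approximates $f$ there. A grid is *resistant* for $f$ if no small layer has a local set consisting entirely of hits. This property does not depend on any particular $F$.

Let $\mathcal U$ be a family as in Lemma A.1. On a resistant grid, each $U\in\mathcal U$ contains $S(x_a)$ for fewer than $t$ hits of a small layer. Therefore
$$\#\{a\in\Gamma:\ x_a\text{ is a hit and }S(x_a)\subseteq U\text{ for some }U\in\mathcal U\}\le t|\mathcal U|\le m^2L^{6D}.\tag{6}$$

### A.4 Proof of Theorem 3.3

Set $\eta=1-\delta/3$, $n_0=\lfloor n/(2L^9)\rfloor$ and $t=\lfloor n/L^{15}\rfloor$. Every layer in the theorem is small, and $n_0\ge C_0t\ln^4N$ by (2).

**The dense layer.** Let $\psi$ be the 1-periodic triangle wave with $\psi(0)=\sqrt3$ and $\psi(1/2)=-\sqrt3$. It satisfies $\int_0^1\psi^2=1$ and $\psi(\theta+1/2)=-\psi(\theta)$. Let $\tilde\psi$ be the continuous function that agrees with $\psi$ on $[0,DT+1]$ and is constant on each side of this interval. It is a linear combination of at most $2DT+4\le2L^9$ ReLUs of affine functions.

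Draw independently $\zeta_j$ uniform in $\Gamma$ and $b_j$ uniform in $[0,1)$ for $j\le n_0$, and a matrix $V\in\mathbb R^{d\times n_0}$ with standard Gaussian entries. Define
$$y(x)=\Big(\frac{x_l+\sqrt L}{2\sqrt L}\Big)_{l\le D},\qquad\varphi(x)=\frac1{\sqrt{n_0}}\Big(\tilde\psi(\langle\zeta_j,y(x)\rangle+b_j)\Big)_{j\le n_0},\qquad f(x)=V\varphi(x).$$
Then $f$ is a dense layer of width at most $n$.

**The grids.** We have $y(x)\in[0,1)^D$ except with probability at most $2De^{-L/2}=o(1)$. Condition on this event until the last step. Then $y=y(x)$ is independent of $x'=(x_{D+1},\dots,x_d)$. Its density satisfies the hypothesis of Lemma A.1 and is at most $L^D$.

Write $Ty=a+u$ with $a\in\Gamma$ and $u\in[0,1)^D$. Fixing $(u,x')$ and varying $a$ gives a grid, which we call the grid of $x$. Say that $x$ is a *hit* if
$$d/4\le\|f(x)\|^2\le4d\qquad\text{and}\qquad\|F(x)-f(x)\|\le\eta\|f(x)\| .$$
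At a hit, $\|F(x)\|\le4\sqrt d\le m^3$.

**Each fixed grid is resistant with probability $1-o(1)$.** Consider the functions
$$\chi_a(\zeta,b)=\psi\big(\langle\zeta,a+u\rangle/T+b\big),\qquad a\in\Gamma .$$
Modulo 1, the argument of $\chi_a$ is uniform and independent of $\zeta$, so $\mathbb E\chi_a^2=1$. For $a'\ne a$, the residue $\langle\zeta,a'-a\rangle\bmod T$ is uniform on a nonzero subgroup of $\mathbb Z_T$. Since $T$ is a power of two, this subgroup contains $T/2$. Adding $T/2$ to the residue preserves its law and changes the sign of $\chi_{a'}$, so $\mathbb E\chi_a\chi_{a'}=0$. Hence (3) holds for the vectors $\varphi(x_a)$ with probability at least $1-1/N$. Fix $(\zeta_j,b_j)_j$ for which it does.

Suppose that a small layer has a local set $A$ of hits, with table $G$. Then $(A,G)\in\mathcal T$. Put $\eta'=(1+\eta)/2$ and $\kappa=(1-\eta'^2)/4$. For $a\in A$,
$$\|G_a-f(x_a)\|\le(\eta+2/m)\|f(x_a)\|\le\eta'\|f(x_a)\| .$$
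Squaring gives $2\langle G_a,f(x_a)\rangle\ge\|G_a\|^2+\kappa d$. Thus $G\ne0$, and
$$\sum_{a\in A}\langle G_a,f(x_a)\rangle\ge\tfrac12\big(\|G\|_{\mathrm F}^2+\kappa td\big)\ge\sqrt{\kappa td}\,\|G\|_{\mathrm F}.\tag{7}$$

For a fixed pair $(A,G)$, the left side of (7) is a centered Gaussian variable in $V$. By (3), its variance is
$$\sum_{l=1}^d\Big\|\sum_{a\in A}G_{a,l}\,\varphi(x_a)\Big\|^2\le2\|G\|_{\mathrm F}^2 .$$
So (7) has probability at most $e^{-\kappa td/4}$. Since $d\ge CL$, Lemma A.2 gives $\ln|\mathcal T|\le\kappa td/8$ when $C$ is large. A union bound over $\mathcal T$ proves the claim.

**Choosing $f$.** For fixed $x$, the variable $\|\varphi(x)\|^2$ is an average of $n_0$ independent variables in $[0,3]$ with mean 1. Given $\varphi(x)$, the variable $\|f(x)\|^2$ is $\|\varphi(x)\|^2$ times a chi-squared variable with $d$ degrees of freedom. By Chebyshev's inequality, $\|f(x)\|^2\in[d/4,4d]$ with probability $1-o(1)$. Also, $\|\varphi\|^2\le3$ on all of $\mathbb R^d$, so $\mathbb E_f\|f(x)\|^4\le27d^2$ everywhere.

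By Fubini's theorem and Markov's inequality, some realization of $f$ has all three of the following properties.

1. The grid of $x$ is resistant with probability $1-o(1)$ over $x$.
2. We have $\|f(x)\|^2\in[d/4,4d]$ with probability $1-o(1)$ over $x$.
3. Under the unconditioned Gaussian law, $\mathbb E\|f(x)\|^4\le270d^2$.

Fix this realization.

**Bounding the probability of a hit.** Let $F$ be any small layer. For fixed $x'$, its scores are affine in $y$. Lemma A.1 gives a family $\mathcal U$ that covers $S(x)$ except with conditional probability $4/L$.

By (6), the set of $y$ for which $x$ is a covered hit on a resistant grid has Lebesgue measure at most $m^2L^{6D}/N$. By (2), its probability is at most
$$L^D\cdot m^2L^{6D}/N\le m^2L^{-D}\le m^{-2}.$$
We average over $x'$, use properties 1 and 2, and remove the conditioning. This shows that the event $H=\{\|F(x)-f(x)\|\le\eta\|f(x)\|\}$ has probability $o(1)$, which gives the first conclusion.

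For the second, property 2 gives $\mathbb E\|f\|^2\ge d/8$. By the Cauchy–Schwarz inequality and property 3,
$$\mathbb E\|F-f\|^2\ge\eta^2\Big(\mathbb E\|f\|^2-\sqrt{270d^2\Pr[H]}\Big)=\eta^2(1-o(1))\,\mathbb E\|f\|^2\ge(1-\delta)\,\mathbb E\|f\|^2 .\qquad∎$$

### A.5 Proof of Theorem 4.1

Set $t=\lfloor n/L^{64}\rfloor$, $h=\lceil t/2\rceil$ and $\lambda=L^{-31}$. Every layer in the theorem is small.

**The grids.** Draw independently a uniformly random linear isometry $O:\mathbb R^{D+1}\to\mathbb R^d$, a uniform point $y\in[0,1)^D$, and a radius $R$ distributed as the norm of a standard Gaussian vector in $\mathbb R^d$. Put
$$\hat y=(1,y),\qquad\rho=R/\|\hat y\|,\qquad x=\rho\,O\hat y .$$
Then $x\sim\mathcal N(0,I_d)$. Write $Ty=a+u$ as before. Fixing $(O,\rho,u)$ and varying $a$ gives a grid. Say that $x$ is a *hit* if
$$1\le\|x\|\le d,\qquad\|f(x)\|^2\le Lnd\|x\|^2,\qquad\|F(x)-f(x)\|\le L^{-50}\|f(x)\| .$$
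At a hit, $\|F(x)\|\le m^3$. Since $\mathbb E_f\|f(x)\|^2=nd\|x\|^2/2$, the first two conditions hold with probability $1-o(1)$ over $(f,x)$.

We now fix a grid and show in three steps that it is resistant with probability $1-o(1)$.

**The kernel is nondegenerate.** Let $e_a=\hat y_a/\|\hat y_a\|$, where $y_a=(a+u)/T$. For $a\ne a'$, Lagrange's identity gives
$$1-\langle e_a,e_{a'}\rangle^2\ge\frac{\|y_a-y_{a'}\|^2}{\|\hat y_a\|^2\|\hat y_{a'}\|^2}\ge\frac1{T^2(D+1)^2}\ge L^{-18}.$$
Fix $A\subseteq\Gamma$ of size $t$, and define $\xi_j=(\operatorname{ReLU}(\langle O^\top g_j,e_a\rangle))_{a\in A}\in\mathbb R^t$. The vectors $O^\top g_j$ are independent standard Gaussians. The Hermite expansion of ReLU gives
$$\mathbb E\,\xi_j\xi_j^\top=\sum_{\ell\ge0}\alpha_\ell^2\,\big(\langle e_a,e_{a'}\rangle^\ell\big)_{a,a'\in A},$$
where $\alpha_\ell^2=((\ell-3)!!)^2/(2\pi\,\ell!)=\Theta(\ell^{-5/2})$ for even $\ell\ge2$.

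Each matrix in the sum is positive semidefinite. For even $\ell\ge2L^{20}$, its diagonal entries are 1 and its other entries lie in $[0,e^{-L^2}]$. Since $e^{-L^2}\le1/(2t)$, it dominates $I/2$. These indices $\ell$ have total weight $\Omega(L^{-30})$, so $\mathbb E\,\xi_j\xi_j^\top\succeq\lambda I$.

**Many feature vectors are far from dependent.** Scan $\xi_1,\dots,\xi_n$ in order. Keep a vector if its squared distance $Z$ from the span of the vectors already kept is at least $\lambda t/4$, and stop after keeping $h$ vectors.

Before the scan stops, the span has dimension at most $t/2$. Conditionally on the past, we therefore have $\mathbb EZ\ge\lambda t/2$ and $\mathbb EZ^2\le\mathbb E\|\xi_j\|^4\le3t^2/2$. By the Paley–Zygmund inequality, each vector is kept with conditional probability at least $\lambda^2/24$.

Since $h\le n\lambda^2/48$, a Chernoff bound shows that fewer than $h$ vectors are kept with probability at most $e^{-n\lambda^2/192}\le e^{-tL^2/192}$. There are at most $e^{40Lt}$ sets $A$. So with probability $1-o(1)$, every $A$ has $h$ kept vectors. By Gram–Schmidt, the matrix $\Xi\in\mathbb R^{t\times h}$ that they form satisfies
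$$\det(\Xi^\top\Xi)\ge(\lambda t/4)^h.\tag{8}$$
Fix $(g_j)_j$ for which this holds.

**No table is close to $f$.** Put $\theta=4e^4/(\lambda t)$. Suppose that a small layer has a local set $A$ of hits, with table $G$. Then $(A,G)\in\mathcal T$, and for $a\in A$,
$$\frac{\|f(x_a)-G_a\|^2}{\|x_a\|^2}\le\Big(L^{-50}\sqrt{Lnd}+\frac{\sqrt d}m\Big)^2\le\frac{4nd}{L^{99}}\le\frac d\theta .$$
The last step uses $\lambda t\ge n/(2L^{95})$. Consequently,
$$W:=\sum_{a\in A}\frac{\|f(x_a)-G_a\|^2}{\|x_a\|^2}\le\frac{td}\theta.\tag{9}$$

Now fix $(A,G)\in\mathcal T$. The matrix with rows $f(x_a)/\|x_a\|$ equals $\sum_j\xi_jv_j^\top$. Condition on the $v_j$ whose vectors $\xi_j$ were not kept. Then
$$W=\sum_{l=1}^d\|\Xi z_l-c_l\|^2$$
for fixed vectors $c_l\in\mathbb R^t$ and independent $z_l\sim\mathcal N(0,I_h)$. Bounding the density of $z_l$ by $(2\pi)^{-h/2}$ and using (8),
$$\mathbb E\,e^{-\theta\|\Xi z_l-c_l\|^2/2}\le\det(\theta\,\Xi^\top\Xi)^{-1/2}\le e^{-2h}\le e^{-t}.$$
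By Markov's inequality, (9) has probability at most $e^{td/2}e^{-td}=e^{-td/2}$. Lemma A.2 gives $\ln|\mathcal T|\le td/4$ when $C$ is large. A union bound shows that the grid is resistant with probability $1-o(1)$.

**Bounding the probability of a hit.** By Fubini's theorem and Markov's inequality, the following holds with probability $1-o(1)$ over $f$: except with probability $o(1)$ over $(O,y,R)$, the grid is resistant and $x$ satisfies the first two conditions of a hit. Fix such an $f$, and let $F$ be any small layer with a linear router.

Condition on $O$. Since $\rho>0$, the set $S(x)$ is the top-$k$ set of the scores $s_i(O\hat y)$, which are affine in $y$ and do not involve $\rho$. Lemma A.1, applied to the uniform measure, gives a family $\mathcal U$ that covers $S(x)$ except with probability $4/L$.

The density of $R$ is at most 1, so the joint density of $(y,\rho)$ is at most $\|\hat y\|\le L$. A hit has $\rho\le\|x\|\le d$. For each $\rho$, (6) bounds the Lebesgue measure of the $y$ that give covered hits on resistant grids by $m^2L^{6D}/N$. Their total probability is therefore at most
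$$Ld\cdot m^2L^{6D}/N\le Lm^3L^{-2D}=o(1).$$
Averaging over $O$ and adding the exceptional probabilities gives $\Pr_x[\|F(x)-f(x)\|\le L^{-50}\|f(x)\|]=o(1)$. ∎

### A.6 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* Let $k=\lfloor n/L^{20}\rfloor$, and pad $F$ with zero neurons if it has fewer than $k$. Form an $(m,k,1)$-layer whose experts are the neurons of $F$ and whose scores are their preactivations, with $E_0=0$ and $\gamma=1$. It agrees with $F$ whenever at most $k$ preactivations are positive. By Markov's inequality, this fails with probability at most $\delta nL^{-20}/(k+1)\le\delta$. Theorem 3.3 gives the claim. ∎

*Proof of Corollary 5.2.* Fixing one value of $S$ gives a small layer with exactly $k$ routed experts, all of them always active. Every set of $t$ grid points is local for this layer, so it has fewer than $t$ hits on a resistant grid. Thus $F$ has at most $mt\le m^2$ hits on such a grid. This bound replaces Lemma A.1 and (6) in the last step of Section A.4, and the rest of that proof is unchanged. ∎
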